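\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Threshold Optimality for Assigning Jobs to a Markov Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the slotted system of Banerjee and Ulukus, in which a sampler tells a server when a Markov machine is free. The machine moves between free and internally busy as a symmetric chain with transition probability $q>0$, and serves external jobs in geometric time. Waiting costs a linear age of incorrect information penalty, while sampling risks a dropped job. The main theorem for this model states that a threshold policy minimizes the long-run average cost. We give a short, self-contained proof on the unbounded state space, against all randomized and history-dependent policies. We write a solution of the Bellman equation as an infimum of explicit increasing functions of the age, and finish with a telescoping sum. The proof uses no discounting, value iteration, truncation or existence theorem. For $q<1$, the same formula gives the exact optimal threshold. The known bounds and monotonicity properties follow at once, and monotonicity in $q$, previously stated for $q\geq\frac12$, extends to all $q\in(0,1)$.
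\end{abstract}

\section{Introduction}
The age of incorrect information \cite{maatouk} measures how long a monitor has held a wrong estimate of a source. In several recent works the source is a machine, and the estimate decides when a job is sent to it, see e.g., \cite{bu,multi,revenue}. Banerjee and Ulukus \cite{bu} model one such system as an average cost Markov decision process (MDP) with infinitely many states and unbounded costs. Their main result, \cite[Theorem~1]{bu}, is that a threshold policy is optimal. They also bound the optimal threshold, compute the cost of each threshold policy, and describe how the threshold moves with the parameters.

The route taken in \cite{bu} passes through the discounted problem. Value iteration shows that the discounted value function is monotone. The existence of an optimal stationary policy and the passage to the average cost are referred to earlier papers. The finer results use a truncated state space, concavity, and one-sided derivatives of the relative value function. Several proofs are deferred to a journal version, and we are not aware of a later proof for this model.

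Three approaches are common for related problems. The first is the vanishing discount method \cite{sennott}, used recently in \cite{restart}. The second starts from an optimal stationary policy and observes that only the first state at which it switches action matters, as in \cite[Proposition~1]{ayesta}. This is brief, but optimality among all policies then rests on an existence theorem. The third, which is closest to ours, is to guess and verify. Tripathi and Modiano \cite{tm} assume a threshold, solve the Bellman equation on its two sides, and then show that some threshold satisfies the resulting inequalities.

In this paper, we define the relative value function by one formula that mentions no threshold. The Bellman equation is obtained by separating the first term of an infimum from the others, and monotonicity is visible term by term. Thus, there is no threshold to guess and no consistency condition to solve. The unbounded terminal term in the verification is absorbed by the cost of the last slot, so no stability estimate is needed either. The whole proof is Lemma~\ref{lem} and Theorem~\ref{th:main} below, and it invokes no outside result.

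The ingredients are classical. Replacing a ratio by a difference is the parametric method of fractional programming \cite{dinkelbach}, applied to replacement problems in \cite{aven} and to age-optimal sampling in \cite{suncyr}. Optimality equations in stopping form appear in, e.g., \cite{li}, and the telescoping argument is standard \cite{ross}. Our comparison of consecutive thresholds is a marginal cost analysis \cite{berg}, and it leads to an index condition of the kind found in \cite{tm}. Our contribution is the resulting short proof for this model and, for $q<1$, the exact threshold in Theorem~\ref{th:exact}. The latter replaces the search over thresholds in \cite{bu}. We also recover \cite[Theorems~2--8]{bu}.

\section{System Model and Problem Formulation}
We use the MDP of \cite[Section~III]{bu}. Its parameters are the age slope $S>0$, the dropping penalty $p>0$, the transition probability $q\in(0,1]$ of the machine, and the completion probability $q_1\in(0,1]$ of an external job. We write $r=1-q$, with $0^0=1$.

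In state $B$ the machine is busy with an internal job, and in state $J$ it is serving a job from the server. In state $v\in\{1,2,\ldots\}$ it is free, the server believes it to be busy, and the age of incorrect information is $v$. These states are called $(0,0)$, $(0,1)$ and $(v,0)$ in \cite{bu}. At age $v$ the sampler waits ($a=0$) or samples ($a=1$). In $B$ and $J$ it always waits. The costs $C(s,a)$ and the transition probabilities $P_a(s,s')$ are as follows.
\begin{center}
\begin{tabular}{c|c|c|l}
$s$ & $a$ & $C(s,a)$ & next state (probability)\\ \hline
$v$ & $0$ & $Sv$ & $v+1$ $(r)$, \ $B$ $(q)$\\
$v$ & $1$ & $Sv+pq$ & $J$ $(r)$, \ $B$ $(q)$\\
$B$ & $0$ & $0$ & $1$ $(q)$, \ $B$ $(1-q)$\\
$J$ & $0$ & $0$ & $1$ $(q_1)$, \ $J$ $(1-q_1)$
\end{tabular}
\end{center}
The term $pq$ is the expected penalty for the machine turning busy while the sample is in transit.

Let $\Pi$ be the set of all causal policies, possibly randomized and history-dependent, and let $C_t=C(s(t),a(t))$. For a given initial state $s(1)$, the problem, which is \cite[Eq.~(7)]{bu}, is
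\begin{align}\label{eq:prob}
\inf_{\pi\in\Pi}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb{E}_\pi[C_t].
\end{align}
The threshold policy with threshold $n\in\{1,2,\ldots,\infty\}$ samples exactly at the ages $v\geq n$.

\section{Optimal Policy}
For an age $v$ and an integer $n\geq1$, define
\begin{align}
A_n(v)&=S\sum_{k=0}^{n-1}(v+k)r^k+pq\,r^{n-1},\label{eq:A}\\
L_n&=2\sum_{k=0}^{n-1}r^k+\frac{r^n}{q_1}.\label{eq:L}
\end{align}
These are the expected cost and time until the next visit to age $1$, if we start at age $v$ and plan to sample in the $n$th slot. The proofs do not rely on this interpretation. Note that $2\leq L_n\leq M$, where $M=\frac2q+\frac1{q_1}$, and that
\begin{align}\label{eq:rec}
A_{n+1}(v)=Sv+rA_n(v+1),\quad L_{n+1}=2+rL_n.
\end{align}
Now, set
\begin{align}
g&=\inf_{n\geq1}\frac{A_n(1)}{L_n},\label{eq:g}\\
h(v)&=\inf_{n\geq1}F_n(v),\quad F_n(v)=A_n(v)-gL_n,\label{eq:h}
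\end{align}
together with $h(B)=-g/q$ and $h(J)=-g/q_1$. Since $g\geq0$, $F_n(v)\geq-gM$ and $F_1(v)\leq Sv+pq$, every state and admissible action satisfy
\begin{align}\label{eq:bounds}
-gM\leq h(s)\leq C(s,a)+pq.
\end{align}
Finally, let $Q(s,a)=C(s,a)+\sum_{s'}P_a(s,s')h(s')$. We first check that $(g,h)$ solves the Bellman equation.

\begin{lemma}\label{lem}
We have $h(1)=0$, and for every state $s$,
\begin{align}\label{eq:bell}
g+h(s)=\min_a Q(s,a).
\end{align}
\end{lemma}

\begin{proof}
Write $F_n(1)=L_n\big(A_n(1)/L_n-g\big)$. The first factor lies in $[2,M]$, and the second is non-negative with infimum $0$. Thus, $h(1)=0$. It follows that $Q(B,0)=(1-q)h(B)=g+h(B)$, and likewise for $J$.

At age $v$, the identity $qh(B)=-g$ and (\ref{eq:rec}) give
\begin{align}
Q(v,1)-g&=Sv-2g+pq-\frac{rg}{q_1}=F_1(v),\label{eq:Q1}\\
Q(v,0)-g&=Sv-2g+rh(v+1)=\inf_{n\geq2}F_n(v).\label{eq:Q0}
\end{align}
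The smaller of these two numbers is $h(v)$.
\end{proof}

We can now prove the main theorem, \cite[Theorem~1]{bu}.

\begin{theorem}\label{th:main}
Some threshold policy $\pi^*$ is optimal for (\ref{eq:prob}) from every initial state, and the optimal cost is $g$. If $q<1$, the threshold of $\pi^*$ is finite.
\end{theorem}

\begin{proof}
Since $A_n(v+1)\geq A_n(v)+S$ for every $n$, we have $h(v+1)\geq h(v)+S$. Thus,
\begin{align}\label{eq:diff}
Q(v,0)-Q(v,1)=rh(v+1)+\frac{rg}{q_1}-pq
\end{align}
is non-decreasing in $v$, and tends to infinity if $q<1$. Let $\pi^*$ sample exactly where (\ref{eq:diff}) is non-negative. It is a threshold policy, and it attains the minimum in (\ref{eq:bell}) at every state.

Only finitely many states are reachable by time $t$, so all expectations below are finite. By (\ref{eq:bell}), every $\pi\in\Pi$ satisfies
\begin{align}\label{eq:step}
\mathbb{E}_\pi[C_t]\geq g+\mathbb{E}_\pi[h(s(t))]-\mathbb{E}_\pi[h(s(t+1))],
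\end{align}
with equality for $\pi^*$. Sum this over $t<T$, and for the last slot use $C_T\geq h(s(T))-pq$ from (\ref{eq:bounds}). This gives
\begin{align}\label{eq:low}
\sum_{t=1}^T\mathbb{E}_\pi[C_t]\geq(T-1)g+h(s(1))-pq.
\end{align}
For $\pi^*$, sum the equalities over $t\leq T$ and use $h\geq-gM$:
\begin{align}\label{eq:up}
\sum_{t=1}^T\mathbb{E}_{\pi^*}[C_t]\leq Tg+h(s(1))+gM.
\end{align}
Dividing by $T$ and letting $T\to\infty$ completes the proof.
\end{proof}

\begin{remark}
The same proof works if $Sv$ is replaced by any finite, non-negative, non-decreasing penalty, however fast it grows. The threshold may then be infinite.
\end{remark}

If $q=1$, then (\ref{eq:diff}) equals $-p$ and $\pi^*$ never samples. In the rest of the paper we assume $q<1$, and we locate the threshold $v_{th}^*$ of $\pi^*$.

As in \cite{bu}, we now also allow real ages $v>0$, with the same costs and transitions. Lemma~\ref{lem} and its proof hold for them unchanged. An action is called optimal at a state if it attains the minimum in (\ref{eq:bell}). Put
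\begin{align}
L_0=\frac1{q_1},\qquad \lambda=\frac{2pq}{S(1-q)}.
\end{align}
For real $x$, with $n=\max\{1,\lceil x\rceil\}$, let
\begin{align}\label{eq:W}
W(x)=\sum_{k=0}^{n-1}L_k+(x-n+1)L_n.
\end{align}
The function $W$ is strictly increasing, and it linearly interpolates the values $W(n)=L_0+\cdots+L_n$ for $n\geq0$. The next theorem gives a single condition that is both necessary and sufficient for sampling.

\begin{theorem}\label{th:exact}
Let $q<1$. For every real $v>0$, the difference $Q(v,0)-Q(v,1)$ has the same sign as $W(v)-\lambda$. Thus, sampling is optimal at $v$ if and only if $W(v)\geq\lambda$, and
\begin{align}\label{eq:vth}
v_{th}^*=\min\Big\{n\geq1:\ \sum_{k=0}^nL_k\geq\frac{2pq}{S(1-q)}\Big\}.
\end{align}
\end{theorem}

\begin{proof}
Put $\kappa=2-q/q_1$, $c=pq^2/r$ and $A_0(v)=pq/r$. From (\ref{eq:A}) and (\ref{eq:L}), for all $n\geq0$,
\begin{align}
A_{n+1}(v)-A_n(v)&=r^n\big(S(v+n)-c\big),\label{eq:dA}\\
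L_{n+1}-L_n&=r^n\kappa.\label{eq:dL}
\end{align}
Define $\theta$ by $S(\theta+1)=c+\kappa g$. Then,
\begin{align}\label{eq:dF}
F_{n+1}(v)-F_n(v)=Sr^n(v+n-1-\theta).
\end{align}
If $v<\theta$, then $F_2(v)<F_1(v)$. If $v\geq\theta$, then $\inf_{n\geq2}F_n(v)=F_2(v)=F_1(v)+Sr(v-\theta)$. By (\ref{eq:Q1}) and (\ref{eq:Q0}), the difference $Q(v,0)-Q(v,1)$ therefore has the sign of $v-\theta$. It remains to show that $W(\theta)=\lambda$.

Let $D_n=\big(S(n+1)-c\big)L_n-\kappa A_n(1)$. Substitution gives $D_0=S(L_0-\lambda)$, and (\ref{eq:dA}), (\ref{eq:dL}) give $D_{n+1}-D_n=SL_{n+1}$. Hence,
\begin{align}
D_n=S\big(W(n)-\lambda\big).
\end{align}
By (\ref{eq:dF}), the minimum of $F_n(1)$ over $n\geq1$ is attained at $m=\max\{1,\lceil\theta\rceil\}$. Since $h(1)=0$, we get $A_m(1)=gL_m$, and so $D_m=S(m-\theta)L_m$. Therefore, $\lambda=W(m)-(m-\theta)L_m=W(\theta)$.
\end{proof}

The sufficient condition and the necessary condition of \cite[Theorems~2 and~3]{bu} come from two simple estimates of $W$.

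\begin{corollary}\label{cor:bounds}
Let $q<1$. Sampling is optimal at every real age $v\geq\frac{pq}{S(1-q)}$. If sampling is optimal at an integer age $v$, then
\begin{align}
v\geq\max\Big\{\Big\lceil\frac{pq^2}{S(1-q)}-\frac1{2q_1}\Big\rceil,1\Big\}.
\end{align}
\end{corollary}

\begin{proof}
Since $L_k\geq2$ for $k\geq1$, we have $W(v)>2v$ for $v>0$. Thus, $v\geq\lambda/2$ is sufficient. Since $L_k\leq2/q+r^k/q_1$ for $k\geq1$, an integer $v\geq1$ satisfies $W(v)\leq2v/q+1/(qq_1)$. Thus, $W(v)\geq\lambda$ forces $v\geq q\lambda/2-1/(2q_1)$.
\end{proof}

In \cite{bu}, these conditions refer to a Bellman equation with ages bounded by a large $K$. Neither the truncation nor the choice of solution affects them. Suppose that waiting moves $v$ to $\min\{v+1,K\}$, where $K>v_{th}^*+1$. Only the ages $v>K-1$ are affected. There, (\ref{eq:diff}) is replaced by its value at $K-1$, which is positive. So $(g,h)$ still solves (\ref{eq:bell}), with the same minimizers.

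For uniqueness, in either model, take two solutions $(g',h')$ and $(g'',h'')$ of at most linear growth, normalized to vanish at age $1$, with $g'\geq g''$. Eliminating the values at $B$ and $J$ shows that $d=h'-h''$ satisfies
\begin{align}
d(v)\leq-2(g'-g'')+r\max\{0,d(v+1)\},
\end{align}
with $v+1$ capped at $K$ in the truncated model. As $r<1$, iterating gives $d\leq0$ at all ages. Taking $v=1$ then gives $g'=g''$, and $d=0$ by symmetry.

Next, we recover the cost formula of \cite[Theorem~4]{bu} and determine when two thresholds tie.

\begin{corollary}\label{cor:cost}
Let $q<1$. The policy with finite threshold $n$ has average cost $A_n(1)/L_n$, where
\begin{align}\label{eq:invL}
\frac1{L_n}=\frac{qq_1}{2q_1-2q_1r^n+qr^n}.
\end{align}
The optimal finite thresholds are $v_{th}^*$ and, exactly when $W(v_{th}^*)=\lambda$, also $v_{th}^*+1$.
\end{corollary}

\begin{proof}
Replace $g$ by $A_n(1)/L_n$ throughout, and replace the infimum in (\ref{eq:h}) by its term of index $\max\{n-v+1,1\}$. The new function $h$ vanishes at age $1$. By (\ref{eq:rec}), it gives equality in (\ref{eq:step}) under threshold $n$. It also satisfies (\ref{eq:bounds}) with other constants. The sums (\ref{eq:low}) and (\ref{eq:up}) then give the average cost, and (\ref{eq:invL}) follows from (\ref{eq:L}).

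Return now to the original $g$. Threshold $n$ is optimal exactly when $F_n(1)=0$, that is, when $n$ minimizes $F_n(1)$. By (\ref{eq:dF}), the minimizers are $m=v_{th}^*$ and, if $\theta=m$, also $m+1$.
\end{proof}

Our last result contains \cite[Theorems~5--8]{bu} and removes the assumption $q\geq\frac12$ from the last of them.

\begin{theorem}\label{th:mono}
For $p,S>0$, $q\in(0,1)$ and $q_1\in(0,1]$, the threshold $v_{th}^*$ is non-decreasing in each of $p$, $q$ and $q_1$, and non-increasing in $S$. The same holds for the real threshold $\inf\{v>0:W(v)\geq\lambda\}$.
\end{theorem}

\begin{proof}
For $v>0$, the value $W(v)$ is a combination of the $L_k$ with non-negative coefficients that depend only on $v$. Each $L_k$ is non-increasing in $q$ and $q_1$, and does not involve $p$ or $S$. The number $\lambda$ increases with $p$ and $q$, decreases with $S$, and does not involve $q_1$. Thus, raising $p$, $q$ or $q_1$, or lowering $S$, can only shrink the set $\{v>0:W(v)\geq\lambda\}$.
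\end{proof}

\section{Numerical Results}
We illustrate the formulas with $S=1$, $p=20$, $q=0.4$ and $q_1=0.3$, which are values used in \cite{bu}. Corollary~\ref{cor:bounds} places the optimal threshold between $4$ and $14$. Here $\lambda\approx26.67$, and (\ref{eq:A}), (\ref{eq:L}) give the following rounded values.
\begin{center}
\begin{tabular}{c|cccc}
$n$ & $4$ & $5$ & $6$ & $7$\\ \hline
$W(n)$ & $21.16$ & $26.03$ & $30.95$ & $35.90$\\
$A_n(1)/L_n$ & $1.2274$ & $1.1968$ & $1.1947$ & $1.2029$
\end{tabular}
\end{center}
The first $n$ with $W(n)\geq\lambda$ is $6$, and the average cost is smallest there, in agreement with Theorem~\ref{th:exact}. Keeping $S$, $p$ and $q_1$ fixed and taking $q=0.1,0.2,0.3,0.4,0.5$ in (\ref{eq:vth}) gives $v_{th}^*=1,2,3,6,10$. This illustrates Theorem~\ref{th:mono} in the range $q\leq\frac12$.

\begin{thebibliography}{99}

\bibitem{maatouk} A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides. The age of incorrect information: A new performance metric for status updates. \emph{IEEE/ACM Transactions on Networking}, 28(5):2215--2228, 2020.

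\bibitem{bu} S.~Banerjee and S.~Ulukus. Tracking and assigning jobs to a Markov machine. arXiv:2502.14783, 2025.

\bibitem{multi} S.~Liyanaarachchi and S.~Ulukus. Optimum monitoring and job assignment with multiple Markov machines. arXiv:2501.18572, 2025.

\bibitem{revenue} S.~Liyanaarachchi and S.~Ulukus. Age of estimates: When to submit jobs to a Markov machine to maximize revenue. arXiv:2507.22865, 2025.

\bibitem{sennott} L.~I. Sennott. Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. \emph{Operations Research}, 37(4):626--633, 1989.

\bibitem{restart} K.~Avrachenkov, A.~Piunovskiy, and Y.~Zhang. Threshold structure of optimal policies in restart POMDPs. arXiv:2608.10936, 2026.

\bibitem{ayesta} U.~Ayesta, M.~K. Gupta, and I.~M. Verloop. Load balancing with heterogeneous schedulers. arXiv:1810.07782, 2018.

\bibitem{tm} V.~Tripathi and E.~Modiano. A Whittle index approach to minimizing functions of age of information. arXiv:1908.10438, 2019.

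\bibitem{dinkelbach} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science}, 13(7):492--498, 1967.

\bibitem{aven} T.~Aven and B.~Bergman. Optimal replacement times: A general set-up. \emph{Journal of Applied Probability}, 23:432--442, 1986.

\bibitem{suncyr} Y.~Sun and B.~Cyr. Sampling for data freshness optimization: Non-linear age functions. \emph{Journal of Communications and Networks}, 21(3):204--219, 2019.

\bibitem{li} A.~Li, Y.~\.{I}nce, and E.~Uysal. Taming the heavy tail: Age-optimal preemption. arXiv:2601.16624, 2026.

\bibitem{ross} S.~M. Ross. \emph{Introduction to Stochastic Dynamic Programming}. Academic Press, 1983.

\bibitem{berg} M.~Berg. A marginal cost analysis for preventive replacement policies. \emph{European Journal of Operational Research}, 4(2):136--142, 1980.

\end{thebibliography}

\end{document}
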